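# Log-Free Individual Regret for Federated Multi-armed Bandits: Tight Finite-Time Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a federated multi-armed bandit (FMAB) problem, $N$ agents on a graph of diameter $D$ seek the best of $K$ arms, where an arm's value is the average of the agents' local means. The best known gap-dependent bounds give each agent regret of order $H\log T/N$ plus a network term, where $H$ is the sum of the inverse gaps. We show that the factor $\log T$ can be removed for many agents, and we determine for how many. Under our algorithm, on the order of $N\max\{\Delta_{\min},1/\log(NT)\}$ chosen agents have regret $O(H/N+D\log^*K)$, while the others keep the known rate. More generally, we characterize the individual regrets that can be guaranteed together, for a given horizon and minimum gap, by two explicit conditions. The characterization is tight up to absolute constants in the regrets and the gap, and the additive network term.

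## 1 INTRODUCTION

Sensors, clinics or devices often have to agree on one action although each observes only its own environment. The FMAB problem models this situation [Shi and Shen, 2021, Zhu et al., 2021]. Each agent samples its own reward distributions and talks to its neighbors, and its choices are judged by the network-wide average reward.

Let $\Delta_i$ be the gap of arm $i$, and let $H=\sum_{i:\Delta_i>0}\Delta_i^{-1}$. The main theorem of Zhang et al. [2025] bounds every agent's regret under their algorithm `DRRB-bandit` by

$$\frac{16H\log T}{N}+(D+1)\sum_i\Delta_i+\frac{8Q(K-1)}{1-\lambda_2}+1, \tag{1}$$

where $\lambda_2$ is the second eigenvalue of the gossip matrix and $Q\le\sqrt N$. For Gaussian rewards, they prove a lower bound of order $H\log T/N$ for round-robin algorithms, but only $H\log T/N^2$ in general. They leave the optimal individual regret open.

Two obstacles stand in the way of going below (1). First, no agent can sample another agent's distributions, so exploration cannot simply be delegated. Second, an agent that does not explore must still pull an arm while the others learn. To keep this cost at $O(H/N)$, the network must improve its recommended arm without a union bound over arms, accuracy levels or time.

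Table 1: Individual regret, up to absolute constants.

| Result | Agents | Statistical term | Network term |
|---|---|---|---|
| Zhang et al. [2025] | all | $H\log T/N$ | $D\sum_i\Delta_i+KQ/(1-\lambda_2)$ |
| Liu et al. [2025], random graphs | all | $H\log T/N$ | grows with $K$, $N$, $\log T$ |
| Theorem 1 | all | $\sum_i\frac{1+\log_+(NT\Delta_i^2)}{N\Delta_i}$ | $D\log^*K$ |
| Corollary 1 | $j\le N\max\{\frac{\Delta_{\min}}{16},\frac1{\log NT}\}$ | $H/N$ | $D\log^*K$ |
| Lower bound, equal gaps (Theorem 3) | each | $H/N$ | none |

**Related works.** Gossip algorithms for FMAB go back to Zhu et al. [2021]. Liu et al. [2025] extend the leading order of (1) to random graphs. They also prove an $\Omega(H\log T)$ lower bound on the sum of individual regrets. Qiu et al. [2026] obtain near-minimax and best-of-both-worlds bounds for adversarial rewards. With a central server, Réda et al. [2022] give an asymptotic Gaussian lower bound on the summed regret, and Shidani and Vakili [2023] match its order. The constraint of Réda et al. on inverse sample counts is the asymptotic ancestor of our condition (6). None of these works gives any agent a gap-dependent bound without $\log T$.

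When agents share their reward distributions, followers and free riders can have bounded regret [Wang et al., 2020, Jung et al., 2020]. Baek and Farias [2021] and Blanchard and Goyal [2025] study how groups should divide exploration. These works rely on one agent's samples being informative about another's rewards, which fails here. The second obstacle also arises in decoupled bandits, where one arm is observed and another is played [Avner et al., 2012]. There Rouyer and Seldin [2020] obtain regret $O(K/\Delta_{\min})$.

**Contributions.** Theorem 1 gives a finite-time bound in which each agent's logarithmic term is multiplied by a chosen effort level, possibly zero. The rest of the bound is $O(H/N+D\log^*K)$. Theorem 3 shows that no agent can beat $H/N$, and that our constraint on efforts is necessary, even for centralized algorithms. Both theorems cover the regime $N\gg\log T$, which limits in $T$ for fixed $N$ do not describe.

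All improvements are in order of magnitude. Our absolute constants are not optimized and are larger than those in (1).

Section 2 states the problem, Section 3 gives the algorithm, and Section 4 states the bounds. Complete proofs are in the appendix.

## 2 PROBLEM DESCRIPTION

There are $N\ge2$ agents and $K\ge2$ arms. In slot $t$, agent $j$ pulls an arm $A_j(t)$ and observes $X_{A_j(t),j}(t)$. The rewards $X_{i,j}(t)\in[0,1]$ are independent, and their laws depend only on $(i,j)$. Write $\mu_{i,j}$ for the local mean and $\mu_i=\frac1N\sum_j\mu_{i,j}$ for the global mean. The optimal arm $i^\star$ is unique. We put $\mu^\star=\mu_{i^\star}$, $\Delta_i=\mu^\star-\mu_i$ and $\Delta_{\min}=\min_{i\ne i^\star}\Delta_i$.

The communication graph is strongly connected and has diameter $D$. In each slot an agent may message its neighbors. As in Zhang et al. [2025], message size is unrestricted, so forwarding ("flooding") delivers any information to everyone in $D$ slots. Agents know $N$, $K$, $D$ and their own labels in $\{1,\dots,N\}$. The labels may be assigned in any order of priority.

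**Individual regret:**
$$R_j^T=\mathbb E\sum_{t\le T}\Delta_{A_j(t)}.$$

**Group regret:** following Zhang et al. [2025], this is measured with local rewards:
$$R^T=\mathbb E\sum_{t\le T}\sum_j\big(\mu^\star-\mu_{A_j(t),j}\big).$$

**Notation:** let $\log_+x=\max\{0,\log x\}$, $\epsilon_s=2^{-s}$ and $\|Y\|_3=(\mathbb E|Y|^3)^{1/3}$. Set $h_1=1$ and $h_{r+1}=2^{h_r}$. The iterated logarithm is $\log^*K=\min\{r\ge1:h_{r+1}\ge K\}$, which is at most $5$ for $K\le2^{65536}$. The letter $C$ denotes an absolute constant that may change between lines. We call a regret *log-free* if it is at most $C(H/N+D\log^*K)$.

## 3 ALGORITHM

The division of exploration is an input. A *profile* is a family of nonincreasing functions $w_j:(0,1]\to[0,1]$. The value $w_j(\epsilon)$ is the effort of agent $j$ on estimates of accuracy $\epsilon$. With the convention $1/0=\infty$, the profile is *admissible* if

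$$\frac1N\sum_{j=1}^N\min\Big\{\frac1\epsilon,\frac1{w_j(\epsilon)}\Big\}\le3\qquad\text{for all }\epsilon\in(0,1]. \tag{2}$$

The term $1/w_j(\epsilon)$ is the variance caused by sampling agent $j$ rarely. The term $1/\epsilon$ accounts for the bias caused by leaving it out.

### 3.1 SCREEN-AND-TOURNAMENT BANDIT ALGORITHM (`STB`)

A *task* $(i,s)$ requests one sample of arm $i$ at *scale* $s$ and returns a number called its *report*. A *unit* of $(i,s)$ consists of $8\cdot4^s$ such tasks. Tasks are run in batches by the subroutine of Section 3.2. All reports are flooded, so all agents make the same decisions.

The algorithm maintains an *incumbent* arm, which every agent pulls when it is not executing a task. Epoch $k$ produces an incumbent $b_k$ whose gap is of order $\epsilon_k$.

---
**Algorithm 1** `STB` (run by every agent)

**Input:** $N$, $K$, $D$ and an admissible profile. **Initialization:** $b_0=1$.

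For epochs $k=1,2,\dots$, with incumbent $b_{k-1}$:

1. **Reference.** Run one fresh unit of $(b_{k-1},k)$. Let $\theta_k$ be its mean report.
2. **Screening.** Set $S=\{1,\dots,K\}$. For $s=1,\dots,k$:
   - In one batch, raise the number of stored units of $(i,s)$ to $3(k-s+1)$ for each $i\in S$. Let $\hat\mu_{i,s}$ be their mean report.
   - Remove from $S$ each $i$ with $\hat\mu_{i,s}+4\epsilon_s<\theta_k$.
3. **Tournament.** Set $S_1=S\cup\{b_{k-1}\}$ and $n=|S_1|$. For $r=1,2,\dots$, while $|S_r|>1$:
   - In one batch, run $2\cdot4^rh_r$ fresh units of $(i,k)$ for each $i\in S_r$.
   - Let $S_{r+1}$ be the $\lceil n/h_{r+1}^2\rceil$ arms with the largest mean reports, breaking ties by label.
4. Let $b_k$ be the surviving arm.

---

Only screening units are stored between epochs. No arm is removed permanently. Instead, the evidence against an arm at scale $s$ grows linearly in $k-s$. This slow growth is the only source of $\log T$, and it is shared according to the profile.

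Several ingredients are borrowed. Screening against an approximately best arm follows Karnin et al. [2013]. The tournament is median elimination [Even-Dar et al., 2006] with a tower schedule as in Agarwal et al. [2017]. Confidence levels of order $\log(T\Delta_i^2)$ go back to Auer and Ortner [2010].

### 3.2 RANDOMIZED TASK ESTIMATION SUBROUTINE (`RTE`)

Let $q_{j,s}=w_j(\epsilon_s)$ if $w_j(\epsilon_s)\ge\epsilon_s$, and $q_{j,s}=0$ otherwise. The subroutine uses inverse-probability weighting [Horvitz and Thompson, 1952].

---
**Algorithm 2** `RTE` (one batch)

**Input:** a list of $M$ tasks, known to all agents.

1. Cut the list into $\lceil M/N\rceil$ blocks of at most $N$ tasks. For each block, agent 1 draws an independent, uniformly random injection of its tasks into the agents. Flood these assignments for $D$ slots.
2. Spend one slot on each block. An agent $j$ assigned $(i,s)$ accepts with probability $q_{j,s}$, using a private coin. If it accepts, it pulls $i$ and reports the reward divided by $q_{j,s}$. Otherwise it reports $0$.
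3. Flood the reports for $D$ slots.

---

A batch lasts $2D+\lceil M/N\rceil$ slots. Given the past, agent $j$ executes a listed task $(i,s)$ with probability $q_{j,s}/N$. The expected report is
$$\mu_i^{(s)}=\frac1N\sum_{j:q_{j,s}>0}\mu_{i,j}.$$
By (2), at most $3N\epsilon_s$ agents have $q_{j,s}=0$. Hence

$$\mu_i-3\epsilon_s\le\mu_i^{(s)}\le\mu_i. \tag{3}$$

## 4 REGRET ANALYSIS

The analysis controls third moments of errors in place of a single high-probability event. The first lemma concerns `RTE`.

**Lemma 1.** *Fix an arm $i$, a scale $s$ and an integer $\ell\ge1$. Suppose that some units of $(i,s)$ are marked when they are listed. If exactly $\ell$ marked units have been run at the end of some batch, let $\zeta$ be the distance between their mean report and $\mu_i^{(s)}$. Otherwise let $\zeta=0$. For $0<x\le1$ and $a=\ell x^2$,*
$$\mathbb P(\zeta\ge x\epsilon_s)\le2e^{-a},\qquad \mathbb E(\zeta-x\epsilon_s)_+^3\le12a^{-3}e^{-a}(x\epsilon_s)^3.$$
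*Both bounds also hold conditionally on the history before the first marked unit is assigned.*

**Lemma 2.** *Condition on the history before the tournament of epoch $k$.*

*(i) The tournament uses at most $\log^*K$ batches and $180|S_1|$ units.*

*(ii) Its error $\eta_k=\max_{i\in S_1}\mu_i-\mu_{b_k}$ satisfies $\|\eta_k\|_3\le7\epsilon_k$.*

*(iii) If each unit is weighted by the gap of its arm, the expected total weight is at most $180\sum_{i\in S_1}(\Delta_i+7\epsilon_k)$.*

**Lemma 3.** *Let $g_k=\Delta_{b_k}$ and $\xi_k=|\theta_k-\mu_{b_{k-1}}|$. Then $\|g_k\|_3\le14\epsilon_k$ for $k\ge0$, and $\|\xi_k\|_3\le6\epsilon_k$ for $k\ge1$.*

### 4.1 UPPER BOUNDS

**Theorem 1** (Regret upper bound). *For every admissible profile, every instance and every $T\ge1$, `STB` satisfies the following.*

*(i) Individual regret: for every agent $j$,*
$$R_j^T\le C\sum_{i:\Delta_i>0}\frac{1+w_j(\Delta_i/16)\log_+(NT\Delta_i^2)}{N\Delta_i}+CD\log^*K. \tag{4}$$

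*(ii) Group regret: the sum $\sum_jR_j^T$ is at most*
$$C\sum_{i:\Delta_i>0}\frac{1+\log_+(NT\Delta_i^2)}{\Delta_i}+CND\log^*K.$$
*If the profile takes values in $\{0,1\}$, the same bound holds for $R^T$.*

*Proof Sketch of Theorem 1.* Once $\epsilon_k$ is below $\Delta_i/8$, arm $i$ survives screening with probability $O((\epsilon_k/\Delta_i)^3)$. Survival costs $O(\epsilon_k^{-2})$ tasks, so these costs form a geometric series. Lemma 3 bounds the cost of pulling incumbents in the same way. The remaining cost is that of screening arm $i$ at accuracies coarser than $\Delta_i/16$, which gives the logarithmic term. The full proof is in Appendix B.4.

Since $w_j\le1$ and $\log_+(NT\Delta^2)/(N\Delta)\le\log T/(N\Delta)+\Delta$, for $T\ge2$ no agent's statistical term exceeds (1) in order. Suitable profiles make it much smaller.

**Corollary 1** (Log-free agents). *The following profiles are admissible.*

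*(a) Let $w_j(\epsilon)=\mathbb I\{j>N\epsilon\}$. Every agent $j\le N\Delta_{\min}/16$ satisfies*
$$\sup_TR_j^T\le C\big(H/N+D\log^*K\big).$$

*(b) Fix $\Lambda\ge1$, and divide the profile in (a) by $\Lambda$ for $j\le N/\Lambda$. The conclusion of (a) still holds. On every instance, these agents also satisfy*
$$R_j^T\le\frac{CH}N\Big(1+\frac{\log(NT)}\Lambda\Big)+CD\log^*K.$$
*In particular, they are log-free when $\Lambda=\log(NT)$.*

*(c) Let $\phi(x)=x(1+\frac12\log\frac1x)^2$ and $w_j(\epsilon)=\phi(j/N)\mathbb I\{j>N\epsilon\}$. For all $j$ and $T$,*
$$R_j^T\le\frac{CH}N+\frac{Cj}{N^2}\log^2\frac{eN}j\sum_{i:\,0<\Delta_i<16j/N}\frac{\log_+(NT\Delta_i^2)}{\Delta_i}+CD\log^*K.$$

Profiles (a) and (c) use neither the horizon nor the gaps. If the horizon is known, the logarithm can be reduced to the form used by Audibert and Bubeck [2009].

**Theorem 2** (Known horizon). *Let $NT>K$. Stop `STB` after epoch $m=\lceil\log_4(NT/K)\rceil$ and let all agents pull $b_m$ afterwards. For every admissible profile and every $j$,*
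$$R_j^T\le\frac{CK}{N\Delta_{\min}}+C\sum_{i:\Delta_i>0}\frac{w_j(\Delta_i/16)\log_+(NT\Delta_i^2/K)}{N\Delta_i}+CD\log^*K. \tag{5}$$
*Moreover, $R_j^T\le C\sqrt{KT/N}+CD\log^*K$.*

**Remark 1.** With one agent and no flooding, tasks can be read as the observations of a decoupled bandit, and incumbents as its plays. Inequality (12) below then gives regret $O(H)$ for that problem. This can be smaller than $K/\Delta_{\min}$ by a factor of order $K$. Unlike Rouyer and Seldin [2020], we give no adversarial guarantee.

### 4.2 LOWER BOUNDS

Fix $N,K,T$ and $\Delta\in(0,1]$ with $L:=\log(NT\Delta^2/K)\ge2$. Let $\mathcal I_\Delta$ be the class of instances with $\Delta_{\min}\ge\Delta$. On this class $H\le K/\Delta$, with equality up to a factor of two when all gaps equal $\Delta$.

For a given algorithm, define the *normalized regret* of agent $j$ by
$$\rho_j=\frac{N\Delta}K\sup_{\mathcal I_\Delta}R_j^T.$$
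For any positive vector $\rho$, put
$$\Psi(\rho)=\frac1N\sum_{j=1}^N\min\Big\{\frac1\Delta,\frac L{\rho_j}\Big\}.$$

**Theorem 3** (Finite-time lower bound). *Let $\Delta\le1/4$. Every algorithm, even a centralized one that knows $T$ and $\Delta$, satisfies*
$$\min_j\rho_j\ge\frac1{128}\qquad\text{and}\qquad\Psi(\rho)\le40. \tag{6}$$

With other constants, the same two conditions are sufficient.

**Corollary 2** (Tightness).

*(i) Suppose a vector $\rho$ satisfies $\min_j\rho_j\ge1$ and $\Psi(\rho)\le1/8$. For some profile, the algorithm of Theorem 2 has*
$$\sup_{\mathcal I_\Delta}R_j^T\le C\rho_j\frac K{N\Delta}+CD\log^*K\qquad\text{for all }j.$$

*(ii) Let $\Delta\le1/320$. For every algorithm $\mathcal A$, there is a profile for which the algorithm of Theorem 2 has*
$$\sup_{\mathcal I_{320\Delta}}R_j^T\le C\sup_{\mathcal I_\Delta}R_j^T(\mathcal A)+CD\log^*K\qquad\text{for all }j.$$

**Remark 2.** By (6), at most $40N\max\{\Delta,c/L\}$ agents can have $\rho_j\le c$. When $D\log^*K\le K/(N\Delta)$, Theorem 2 with profile (b) and $\Lambda=L$ gives $\rho_j=O(1)$ to all $j\le N\max\{\Delta/16,1/L\}$. This number of agents is therefore optimal in order.

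**Remark 3.** Condition (6) explains the two rates in the lower bounds of Zhang et al. [2025]. If $j>40N\Delta$, the $j$-th smallest worst-case regret is at least a constant times
$$\frac K\Delta\Big(\frac1N+\frac{jL}{N^2}\Big).$$
Profile (b) with $\Lambda=N/j$ attains this in Theorem 2, up to the network term. Thus, for small gaps, $N^{-2}\log T$ is the rate of the most favored agent and $N^{-1}\log T$ is that of the median agent. The first rate is hidden by the term $1/N$ unless $L$ exceeds $N$.

**Remark 4.** A term of order $D$ cannot be avoided in general. On a path, an agent's first $\lfloor N/8\rfloor$ pulls depend on fewer than $N/4$ agents. Give these agents zero rewards. Give all others reward $1$ on one of two arms and $0$ elsewhere. For one of the two choices, the agent's regret is at least $\frac38\min\{T,\lfloor N/8\rfloor\}$.

## 5 CONCLUSION

Individual regret in FMAB has two statistical parts. Every agent pays order $H/N$ while a good arm is being found. The logarithmic cost of confirming that arm can be redistributed, and conditions (2) and (6) describe how far. Three questions remain open: the sharp constants, whether $\log^*K$ is necessary, and whether gossip averaging can replace flooding.

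## References

A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

P. Auer and R. Ortner. UCB revisited. *Periodica Mathematica Hungarica*, 2010.

O. Avner, S. Mannor, and O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. *ICML*, 2012.

J. Baek and V. Farias. Fair exploration via axiomatic bargaining. arXiv:2106.02553, 2021.

M. Blanchard and V. Goyal. Collaborative min-max regret in grouped multi-armed bandits. arXiv:2506.10313, 2025.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

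E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

G. Hardy, J. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1952.

D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.

C. Jung, S. Kannan, and N. Lutz. Quantifying the burden of exploration and the unfairness of free riding. *SODA*, 2020.

Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

J. Liu, H. Qiu, L. Yang, and M. Xu. Distributed multi-agent bandits over Erdős–Rényi random networks. arXiv:2510.22811, 2025.

H. Qiu, M. Zhang, and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: A black-box approach. arXiv:2602.06404, 2026.

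C. Réda, S. Vakili, and E. Kaufmann. Near-optimal collaborative learning in bandits. *NeurIPS*, 2022.

C. Rouyer and Y. Seldin. Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. *COLT*, 2020.

C. Shi and C. Shen. Federated multi-armed bandits. *AAAI*, 2021.

A. Shidani and S. Vakili. Optimal regret bounds for collaborative learning in bandits. arXiv:2312.09674, 2023.

P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*, 2020.

H. Zhang, X. Wang, H. Chen, H. Qiu, L. Yang, and Y. Gao. Near-optimal regret bounds for federated multi-armed bandits with fully distributed communication. *UAI*, 2025.

Z. Zhu, J. Zhu, J. Liu, and Y. Liu. Federated bandit: A gossiping approach. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 2021.

## A APPENDIX / PRELIMINARIES

**Lemma 4** (Maclaurin; Hardy et al. [1952]). *If $M_1,\dots,M_N\ge0$ and $J$ is a uniformly random subset of size $n$, then $\mathbb E\prod_{j\in J}M_j\le(\frac1N\sum_jM_j)^n$.*

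**Lemma 5** (Bernstein; Boucheron et al. [2013], Chapter 2). *Suppose $|Y-\mathbb EY|\le B$ and $\operatorname{Var}Y\le v$. Let $\psi(\lambda)=\log\mathbb Ee^{\lambda(Y-\mathbb EY)}$. For each $u>0$, some $\lambda>0$ satisfies $\lambda u-\psi(\lambda)\ge u^2/(2v+2Bu/3)$.*

**Lemma 6** (Lattimore and Szepesvári [2020], Chapters 14 and 15). *Let $\mathbb P,\mathbb P'$ be the laws of the first $t$ slots and the next choice of arms, under one algorithm and reward laws $(\nu_{i,j})$, $(\nu'_{i,j})$. Let $\tau_{i,j}(t)$ count agent $j$'s pulls of arm $i$. Then*
$$\kappa:=\mathrm{KL}(\mathbb P,\mathbb P')=\sum_{i,j}\mathbb E[\tau_{i,j}(t)]\,\mathrm{KL}(\nu_{i,j},\nu'_{i,j}).$$
*Every event $A$ satisfies $\mathbb P'(A)\le\mathbb P(A)+\sqrt{\kappa/2}$ and $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\kappa}$.*

Lemma 6 is the single-player statement applied to the $KN$ pairs $(i,j)$. We also use, for $0\le x\le1/4$,
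$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12),\mathrm{Ber}(\tfrac12+x)\big)=-\tfrac12\log(1-4x^2)\le4x^2. \tag{7}$$

## B APPENDIX / PROOFS

### B.1 PROOF OF LEMMA 1

Write $\epsilon=\epsilon_s$. Let $Y$ be the report of a uniformly random agent on a task $(i,s)$. Then $0\le Y\le1/\epsilon$ and $\mathbb EY=\mu_i^{(s)}$. By (2),
$$\mathbb EY^2\le\frac1N\sum_{j:q_{j,s}>0}\frac1{q_{j,s}}\le3.$$
Define $\psi$ for this $Y$ as in Lemma 5.

Consider a block with $n$ marked tasks. They go to a uniformly random set of $n$ agents, whose reports are independent given the assignment. By Lemma 4, the sum of these reports, each centered at $\mu_i^{(s)}$, has moment generating function at most $e^{n\psi(\lambda)}$. The blocks of a batch are independent given the past.

Let $n_u$ be the number of marked tasks in the first $u$ batches, and $W_u$ the sum of their centered reports. It follows that $\exp(\lambda W_u-n_u\psi(\lambda))$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it ever reaches a level $c$ with probability at most $1/c$.

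Apply this with $n_u=8\ell/\epsilon^2$, and use Lemma 5 for $Y$ and $-Y$. For all $y>0$,
$$\mathbb P(\zeta\ge y\epsilon)\le2\exp\Big(-\frac{8\ell y^2}{6+2y/3}\Big)\le2e^{-\ell\min\{y,y^2\}}.$$
For $z\ge1$ and $x\le1$ we have $\min\{zx,z^2x^2\}\ge zx^2$. Hence $\mathbb P(\zeta\ge zx\epsilon)\le2e^{-az}$. Taking $z=1$ gives the first claim. The second follows from
$$\mathbb E(\zeta-x\epsilon)_+^3\le(x\epsilon)^3\int_0^\infty6u^2e^{-a(1+u)}\,du=12a^{-3}e^{-a}(x\epsilon)^3.$$
The argument is unchanged under the stated conditioning. □

### B.2 PROOF OF LEMMA 2

(i) The size $|S_r|=\lceil n/h_r^2\rceil$ equals $1$ once $h_r\ge K$. So there are at most $\log^*K$ rounds. In a round that is played, $|S_r|\le2n/h_r^2$. The number of units is therefore at most $4n\sum_{r\ge1}4^r/h_r\le180n$.

(ii) Condition on the history before round $r$, and put $y=2^{-r}\epsilon_k$. For $i\in S_r$, let $\zeta_i$ be the distance between its mean report and $\mu_i^{(k)}$. Lemma 1 with $x=2^{-r}$ and $a=2h_r$ gives
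$$\mathbb E(\zeta_i-y)_+^3\le\tfrac32e^{-2h_r}y^3\le4^{-h_r}y^3.$$
In particular, $\|\zeta_i\|_3\le2y$.

Let $V_r$ be the average of $\zeta_i$ over $S_{r+1}$. We have $|S_r|/|S_{r+1}|\le h_{r+1}^2=4^{h_r}$. By convexity,
$$\mathbb E(V_r-y)_+^3\le\frac1{|S_{r+1}|}\sum_{i\in S_r}\mathbb E(\zeta_i-y)_+^3\le y^3.$$
Hence $\|V_r\|_3\le2y$.

Let $i_r$ maximize $\mu_i^{(k)}$ over $S_r$. If $i_r$ is dropped, every survivor $i$ satisfies $\mu_{i_r}^{(k)}-\mu_i^{(k)}\le\zeta_{i_r}+\zeta_i$. Averaging over survivors gives
$$\max_{i\in S_r}\mu_i^{(k)}-\max_{i\in S_{r+1}}\mu_i^{(k)}\le\zeta_{i_r}+V_r,$$
which also holds if $i_r$ survives. The right side has norm at most $4\cdot2^{-r}\epsilon_k$. Summing over $r$ by Minkowski's inequality gives $4\epsilon_k$. By (3), passing from $\mu^{(k)}$ to $\mu$ adds at most $3\epsilon_k$.

(iii) The average mean report over $S_{r+1}$ is at least the average over $S_r$. So round $r$ lowers the average of $\mu_i^{(k)}$ by at most $V_r+|S_r|^{-1}\sum_{i\in S_r}\zeta_i$. This has expectation at most $4\cdot2^{-r}\epsilon_k$.

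Summing and using (3), the expected average gap in any $S_r$ is at most $\frac1n\sum_{i\in S_1}\Delta_i+7\epsilon_k$. Given $n$, each round has a fixed number of units, split equally among its arms. Part (i) now gives the claim. □

### B.3 PROOF OF LEMMA 3

By (3) and Lemma 1 with $\ell=x=1$,
$$\|\xi_k\|_3\le\big(3+1+(12/e)^{1/3}\big)\epsilon_k\le6\epsilon_k.$$

The bound on $g_0$ is trivial, so let $k\ge1$. Let $Z_k$ be the maximum of $(\mu^\star-4\epsilon_s-\hat\mu_{i^\star,s})_+$ over the scales at which $i^\star$ is screened in epoch $k$. Put $d=k-s+1$. By (3), the term at scale $s$ is at most $(\zeta-\epsilon_s)_+$. Here $\zeta$ is the variable of Lemma 1 for the stored units of $(i^\star,s)$, with $\ell=3d$. Since $\epsilon_s=2^{d-1}\epsilon_k$,
$$\mathbb EZ_k^3\le\sum_{d\ge1}12(3d)^{-3}e^{-3d}8^{d-1}\epsilon_k^3\le\epsilon_k^3.$$

If $i^\star$ enters the tournament, then $g_k=\eta_k$. Otherwise it was removed at some scale $s$, and
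$$\mu^\star-Z_k\le\hat\mu_{i^\star,s}+4\epsilon_s<\theta_k\le\mu_{b_{k-1}}+\xi_k.$$
Then $g_{k-1}\le Z_k+\xi_k$. Since $b_{k-1}$ always enters the tournament, $g_k\le g_{k-1}+\eta_k$.

In both cases $g_k\le Z_k+\xi_k+\eta_k$. Therefore $\|g_k\|_3\le(1+6+7)\epsilon_k$. □

### B.4 PROOF OF THEOREM 1

We first bound the regret in epochs $1,\dots,m$ for a fixed $m$. Sums over $i$ range over suboptimal arms.

Let $s_i$ be the scale with $\Delta_i/16<\epsilon_{s_i}\le\Delta_i/8$. Call a screening task $(i,s)$ *regular* if $i\ne i^\star$ and $s\le s_i$. Up to the end of epoch $m$, at most $24(m-s+1)4^s$ screening tasks $(i,s)$ are listed for each $s\le m$. For $\beta\in\{2,4\}$ and integers $u,m\ge1$,
$$\sum_{s\le\min\{u,m\}}(m-s+1)\beta^s\le C\beta^u\big(1+(m-u)_+\big). \tag{8}$$
In particular, each arm has at most $C4^k$ screening tasks in epoch $k$.

**Step 1: Bound the probability that a suboptimal arm survives.**

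For $k<s_i$, let $F_{i,k}$ be the sure event. For $k\ge s_i$, let it be the event that $b_{k-1}=i$, or that $i$ is screened at scale $s_i$ in epoch $k$ and is not removed there. Outside $F_{i,k}$, arm $i$ has only regular tasks in epoch $k$ and does not enter the tournament.

Let $k\ge s_i$ and $\epsilon=\epsilon_{s_i}$. Suppose that $i$ passes scale $s_i$ with $\hat\mu_{i,s_i}<\mu_i+\epsilon$. Then $\theta_k\le\mu_i+5\epsilon\le\mu^\star-3\epsilon$, so $g_{k-1}+\xi_k\ge3\epsilon$. The last inequality also holds if $b_{k-1}=i$.

By Lemma 3, $\|g_{k-1}+\xi_k\|_3\le34\epsilon_k$. Lemma 1, (3) and Markov's inequality give
$$\mathbb P(F_{i,k})\le2e^{-3(k-s_i+1)}+\Big(\frac{34\epsilon_k}{3\epsilon}\Big)^3.$$
Thus, for all $k$,
$$\mathbb P(F_{i,k})\le C\min\{1,8^{s_i-k}\}. \tag{9}$$
Summing geometric series on both sides of $s_i$ yields
$$\sum_{k\ge1}4^k(\Delta_i+\epsilon_k)\,\mathbb P(F_{i,k})\le C/\Delta_i. \tag{10}$$

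**Step 2: Bound the regret from executed tasks.**

A listed task $(i,s)$ costs agent $j$ a conditional expected regret of $q_{j,s}\Delta_i/N$. For a regular task, monotonicity gives $q_{j,s}\le w_j(\Delta_i/16)$. By (8), the regular tasks of arm $i$ cost at most
$$C\,\frac{w_j(\Delta_i/16)\big(1+(m-s_i)_+\big)}{N\Delta_i}.$$

For the other tasks of epoch $k$ we use $q_{j,s}\le1$ and sum their gaps.

- The reference tasks contribute $8\cdot4^kg_{k-1}$, and $g_{k-1}\le\sum_i\Delta_i\mathbb I\{F_{i,k}\}$.
- The screening tasks that are not regular contribute at most $C4^k\sum_i\Delta_i\mathbb I\{F_{i,k}\}$.
- The tournament has tasks only if $|S_1|\ge2$. In that case at least half of its entrants are suboptimal. By Lemma 2(iii), its expected contribution is at most $C4^k\sum_i(\Delta_i+\epsilon_k)\mathbb P(F_{i,k})$.

By (10), these tasks cost agent $j$ in total at most
$$\frac CN\sum_i\sum_{k\le m}4^k(\Delta_i+\epsilon_k)\,\mathbb P(F_{i,k})\le\frac{CH}N. \tag{11}$$

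**Step 3: Bound the regret from pulling incumbents.**

Let $M_k$ be the number of tasks in epoch $k$. The epoch has at most $k+1+\log^*K$ batches. It therefore lasts at most
$$M_k/N+(2D+1)(k+1+\log^*K)$$
slots, and each pull of the incumbent costs $g_{k-1}$. Since $\mathbb Eg_{k-1}\le28\cdot2^{-k}$, the second term contributes at most $CD\log^*K$ over all epochs.

For the first term we show that
$$\sum_{k\ge1}\mathbb E[g_{k-1}M_k]\le CH. \tag{12}$$
By (8) and Lemma 2(i),
$$M_k\le C4^k+C\sum_i4^k\,\mathbb I\{F_{i,k}\}+C\sum_{i:s_i\le k}4^{s_i}(k-s_i+1).$$
The first term covers the reference and the screening of $i^\star$. The second covers the tournament and the screening of arms for which $F_{i,k}$ holds. The third covers the screening of the remaining arms. We treat them in turn.

For the first term, (10) gives
$$\sum_k4^k\,\mathbb Eg_{k-1}\le\sum_i\sum_k4^k\Delta_i\mathbb P(F_{i,k})\le CH.$$

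For the second term, fix $i$. The epochs $k<s_i$ contribute at most $\sum_{k<s_i}28\cdot2^k\le C/\Delta_i$. For $k\ge s_i$, use
$$g_{k-1}\mathbb I\{F_{i,k}\}\le\Delta_i\mathbb I\{F_{i,k}\}+g_{k-1}^3/\Delta_i^2.$$
By (9) and Lemma 3, the right side has expectation at most $C\Delta_i8^{s_i-k}$. Multiplying by $4^k$ and summing gives $C/\Delta_i$.

For the third term, arm $i$ contributes at most
$$C\sum_{k\ge s_i}4^{s_i}(k-s_i+1)2^{-k}\le C2^{s_i}\le C/\Delta_i.$$
This proves (12).

**Step 4: Bound the individual regret.**

By Steps 2 and 3, the expected regret of agent $j$ in epochs $1,\dots,m$ is at most
$$C\sum_i\frac{1+w_j(\Delta_i/16)(m-s_i)_+}{N\Delta_i}+CD\log^*K. \tag{13}$$
Take $m=\lceil\log_4(NT)\rceil$. The reference batch of epoch $m$ alone lasts at least $8\cdot4^m/N\ge T$ slots, so these epochs cover the horizon. Since $4^{-s_i}\le\Delta_i^2/64$, we have $m-s_i\le\log_4(NT\Delta_i^2)$. This proves (i). Summing over $j$ proves the first claim of (ii).

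**Step 5: Bound the group regret.**

Assume that the profile takes values in $\{0,1\}$. Put $\delta_{i,j}=\mu_i-\mu_{i,j}$ for every arm, so that $\sum_j\delta_{i,j}=0$. If $b(t)$ is the incumbent in slot $t$, then
$$R^T-\sum_jR_j^T=\mathbb E\sum_{t\le T}\sum_j\big(\delta_{A_j(t),j}-\delta_{b(t),j}\big).$$
Only executed tasks contribute, and the slot of a task is fixed before its assignment is drawn. Given the past, a task $(i,s)$ with incumbent $b$ contributes
$$\frac1N\sum_jq_{j,s}(\delta_{i,j}-\delta_{b,j})=-\frac1N\sum_{j:q_{j,s}=0}(\delta_{i,j}-\delta_{b,j})\le6\epsilon_s\,\mathbb I\{i\ne b\}.$$

It remains to sum $\epsilon_s\mathbb I\{i\ne b\}$ over the tasks of epochs $1,\dots,m$. By (8) with $\beta=2$, the regular tasks of arm $i$ give at most $C(1+(m-s_i)_+)/\Delta_i$.

Now consider the other tasks of epoch $k$. Reference tasks give zero. The screening of any one arm gives at most $C2^k$. For a suboptimal arm $i$, such tasks require $F_{i,k}$. For $i^\star$, they count only if $b_{k-1}\ne i^\star$, which implies some $F_{i,k}$. Together with the tournament, these tasks give at most $C2^k\sum_i\mathbb I\{F_{i,k}\}$. By (10), the expected sum over $k$ is at most $CH$. This proves (ii). □

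### B.5 PROOF OF COROLLARY 1

In all three profiles, the agents $j\le N\epsilon$ contribute at most $1$ to the left side of (2).

In (a), the other agents contribute at most $1$. In (b), those with effort $1/\Lambda$ contribute at most $1$, and so do those with effort $1$.

In (c), $\phi$ is increasing on $(0,1]$ and $\phi(1)=1$. Hence
$$\frac1N\sum_j\frac1{\phi(j/N)}\le\int_0^1\frac{dx}{\phi(x)}=\int_0^\infty\frac{dy}{(1+y/2)^2}=2.$$

All three profiles are therefore admissible. The bounds follow from (4), since $w_j(\Delta_i/16)=0$ whenever $\Delta_i\ge16j/N$. □

### B.6 PROOF OF THEOREM 2

Here $m-s_i\le\log_4(NT\Delta_i^2/K)$ and $4^{-m}\le K/(NT)$. By Lemma 3, the regret after stopping is at most
$$T\,\mathbb Eg_m\le\frac{T\,\mathbb Eg_m^2}{\Delta_{\min}}\le\frac{196K}{N\Delta_{\min}}.$$
Adding (13) and using $H\le K/\Delta_{\min}$ proves (5).

For the gap-free bound, we revisit the three costs in epochs $1,\dots,m$.

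- A regular task $(i,s)$ has $\Delta_i\le16\epsilon_s$. By (8), regular tasks cost at most $CK2^m/N$.
- By (9), $\Delta_i\mathbb P(F_{i,k})\le C\epsilon_k$. So the left side of (11) is at most $CK2^m/N$.
- Since $M_k\le CK4^k$, incumbents cost at most $CK2^m/N+CD\log^*K$.

The regret after stopping is at most $14T2^{-m}$. The claim follows from $\sqrt{NT/K}\le2^m\le2\sqrt{NT/K}$. □

### B.7 PROOF OF THEOREM 3

All rewards in this proof are Bernoulli.

**Step 1: Bound each $\rho_j$ from below.**

We apply the averaging argument of Auer et al. [2002] to one agent. Under $\mathbb P_0$, all local means equal $1/2$. Under $\mathbb P_i$, arm $i$ has mean $1/2+\Delta$ at every agent, and the other means are unchanged. Each $\mathbb P_i$ with $i\ge1$ comes from an instance in $\mathcal I_\Delta$.

Before slot $t$, the network has made $N(t-1)$ pulls. Lemma 6, (7) and Jensen's inequality give
$$\frac1K\sum_{i=1}^K\mathbb P_i(A_j(t)=i)\le\frac1K+\sqrt{\frac{2\Delta^2N(t-1)}K}.$$
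This is at most $3/4$ when $t-1\le u:=K/(32N\Delta^2)$. Since $u\le T$, at least $u$ slots within the horizon qualify.

The regret of agent $j$, averaged over $i$, is thus at least $u\Delta/4=K/(128N\Delta)$. Hence $\rho_j\ge1/128$.

**Step 2: Bound $\Psi$.**

Write $\Psi=\Psi(\rho)$. We may assume $\Psi\ge8$. Put
$$y_j=\min\{1/\Delta,\,L/\rho_j\},\qquad x_j=2\Delta y_j/\Psi.$$
Then $x_j\le1/4$ and $\frac1N\sum_jx_j=2\Delta$.

Take the instance of $\mathbb P_1$ as the base. For $i\ne1$, form an alternative by raising $\mu_{i,j}$ from $1/2$ to $1/2+x_j$ for every $j$. The alternative lies in $\mathcal I_\Delta$, and in it arm $1$ has gap $\Delta$.

Under the base, $\sum_{i\ne1}\mathbb E\tau_{i,j}(T)\le\rho_jK/(N\Delta^2)$. Average over the $K-1\ge K/2$ alternatives, and use Lemma 6, (7) and $\rho_jy_j\le L$. Some alternative has divergence
$$\kappa\le\frac8{N\Delta^2}\sum_j\rho_jx_j^2=\frac{32}{N\Psi^2}\sum_j\rho_jy_j^2\le\frac{32L}\Psi.$$

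Let $j$ minimize $\rho_j$, so that $\rho_j\le L/\Psi$. Apply Lemma 6 to the event $\{\tau_{1,j}(T)\le T/2\}$. The regrets of agent $j$ on the base and on this alternative sum to at least $\frac14T\Delta e^{-\kappa}$. They also sum to at most $2\rho_jK/(N\Delta)$. Therefore
$$L\le\kappa+\log(8\rho_j)\le\kappa+8\rho_j\le\frac{40L}\Psi,$$
which gives $\Psi\le40$. □

### B.8 PROOF OF COROLLARY 2

(i) Set $w_j(\epsilon)=\min\{1,\rho_j/L\}$ for $\epsilon\ge\Delta/16$, and $w_j(\epsilon)=1$ otherwise. For $\epsilon\ge\Delta/16$, the left side of (2) is at most $1+16\Psi(\rho)\le3$. For smaller $\epsilon$ it equals $1$. So the profile is admissible.

For $u\ge1$ and $L\ge2$, we have $(L+2\log u)/u\le L$. Taking $u=\Delta_i/\Delta$ gives
$$\frac{\log_+(NT\Delta_i^2/K)}{\Delta_i}\le\frac L\Delta.$$
By (5), $R_j^T\le C(1+\rho_j)K/(N\Delta)+CD\log^*K$. The claim follows because $\rho_j\ge1$.

(ii) Let $\rho$ be the normalized regrets of $\mathcal A$ at gap $\Delta$. Put $\Delta'=320\Delta$ and $\rho'=2240\rho$. The logarithm corresponding to $\Delta'$ is $L'=L+2\log320\le7L$.

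By Theorem 3, $\min_j\rho'_j\ge1$ and
$$\frac1N\sum_j\min\Big\{\frac1{\Delta'},\frac{L'}{\rho'_j}\Big\}\le\frac{\Psi(\rho)}{320}\le\frac18.$$
Apply part (i) to $\rho'$ at gap $\Delta'$. □
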